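# A Short Proof of the Adjustment Criteria under Confounding and Selection Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment can sometimes remove confounding bias and selection bias together. Correa and Bareinboim (2017) characterized the causal diagrams in which it does so using only the selected sample. We give a short proof of both directions of their theorem, for arbitrary sets of treatments, outcomes and covariates, with latent confounders allowed. Sufficiency follows from two independences of one set of background variables. Necessity follows from three models built from coin flips, in each of which a single term of the adjustment sum already exceeds the causal effect. The same arguments prove the companion theorem for unbiased covariate data. The only result taken from the literature is the soundness of d-separation.

## Introduction

An observational study can misjudge the effect of a treatment in two ways. *Confounding bias* arises when treatment and outcome have common causes. *Selection bias* arises when entry into the sample depends on the variables under study. A study of hospital records, for instance, faces both: severity of illness influences who is treated, who recovers, and who is admitted in the first place.

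The usual remedy is to compare treatments within strata of some covariates and then average over the strata. Without selection, the backdoor criterion (Pearl 2000) is sufficient for this to work, and the adjustment criterion (Shpitser, VanderWeele, and Robins 2010) is necessary and sufficient. With selection, a sufficient condition was found by Bareinboim, Tian, and Pearl (2014), and complete conditions by Correa and Bareinboim (2017). Later work treats partly unbiased covariates (Correa, Tian, and Bareinboim 2018), missing data (Saadati and Tian 2019), and wider classes of graphs (Forré and Mooij 2019; Chen and Mooij 2026).

This paper gives elementary proofs of the two characterizations of Correa and Bareinboim:

1. **Adjustment without external data**: their main theorem, in which every factor of the formula comes from the selected sample.
2. **Adjustment with external data**: their second theorem, in which the population distribution of the covariates is known.

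Neither proof assumes the adjustment criterion of Shpitser, VanderWeele, and Robins. That result is the special case in which the selection node is isolated.

## Preliminaries

We use acyclic structural causal models (Pearl 2000, Ch. 7). The exogenous variables are mutually independent, and each endogenous variable is a function of its parents. In the diagram $G$, a bidirected edge marks a shared exogenous parent. Selection is a binary node $S$ without children, and $S=1$ means that the unit is sampled.

The sets $\mathbf X,\mathbf Y,\mathbf Z$ are disjoint sets of discrete endogenous variables other than $S$. We write $\mathbf Y_{\mathbf x}$ for the value of $\mathbf Y$ when the equations of $\mathbf X$ are replaced by the constants $\mathbf x$. Thus $P(\mathbf y\mid do(\mathbf x))=P(\mathbf Y_{\mathbf x}=\mathbf y)$, and $\mathbf Y_{\mathbf x}=\mathbf Y$ whenever $\mathbf X=\mathbf x$. An adjustment formula is asserted only where it is defined: $P(S{=}1)>0$, and $P(\mathbf x,\mathbf z,S{=}1)>0$ for every stratum $\mathbf z$ of nonzero weight.

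Parents, ancestors and descendants are denoted $Pa$, $An$ and $De$. Each node is its own ancestor and descendant. The graphs $G_{\overline{\mathbf X}}$ and $G_{\underline{\mathbf X}}$ omit the edges into and out of $\mathbf X$, respectively. A *walk* may repeat nodes and edges, while a *path* may not. A path from $\mathbf X$ is *proper* if only its first node is in $\mathbf X$, and *causal* if all its edges point forward.

A *collider* is an interior position at which both adjacent edges have arrowheads. A path with endpoints outside $\mathbf K$ is *open given* $\mathbf K$ if its colliders are in $An(\mathbf K)$ and its other nodes are outside $\mathbf K$. Every node of such a path is an ancestor of an endpoint or of $\mathbf K$, since following the arrows along the path leads to an endpoint or a collider. We use one standard theorem.

**Soundness of d-separation** (Pearl 2000, Ch. 1). *Let $\mathbf I,\mathbf J,\mathbf K$ be disjoint sets of nodes in the DAG of a model. If no path between $\mathbf I$ and $\mathbf J$ is open given $\mathbf K$, then $\mathbf I$ and $\mathbf J$ are independent given $\mathbf K$.*

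Exogenous variables can be drawn as parentless nodes. Inside a path they occur only as $V\leftarrow U\to V'$, which behaves exactly like $V\leftrightarrow V'$. Drawing them therefore does not affect Definitions 1 and 2 below, and we take $G$ to be a DAG. For sufficiency we draw every exogenous variable of the given model. For necessity we draw one latent parent per bidirected edge and leave each node's private noise undrawn.

## Earlier Proofs for Adjustment under Selection

To prove sufficiency in their main theorem, Correa and Bareinboim split $\mathbf Z$ into six blocks and insert the blocks one at a time by do-calculus. For necessity they cite the completeness of the adjustment criterion and then treat nine further configurations, comparing pairs of parametrized models.

Sufficiency can be shortened by applying Theorem 4 of Shpitser, VanderWeele, and Robins (2010) to $\mathbf Z\cup\{S\}$. Lin and Liu (2026, Prop. 1) obtain ignorability within a selected sample in this way. The work then lies in the cited theorem, whose proof builds a twin network, maps its paths to walks in $G$, shortens these to paths, and examines the resulting cases. Perković et al. (2018) prove the criterion without selection by a different route, which avoids counterfactuals.

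Our sufficiency argument stays in one graph and uses the parents of the nodes on proper causal paths. This is essentially the optimal adjustment set of Henckel, Perković, and Maathuis (2022), with exogenous parents included (see also Witte et al. 2020). Its separation from $\mathbf X$ by a valid adjustment set is known from that work on efficiency. We prove the separation directly from the graphical conditions and deduce validity from it.

Our necessity argument also borrows two devices. One is to replace an open path by a walk whose colliders lie in the conditioning set (e.g., Forré 2021, Lemma G.1; Henckel, Würtzen, and Weichwald 2024). The other is to force equal values along an open path, as in completeness proofs for d-separation (e.g., Zhang et al. 2026). Two further steps remove the case analysis and the algebra. A node receives one bit for each visit of the walk, so self-intersections need no attention. Also, only one stratum is examined, so the adjustment sum is never evaluated.

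## Adjustment without External Data

Consider the diagram with edges $Z\to X\to Y$, $Z\leftarrow L\to Y$ and $Z\leftarrow N\to S$. Here $Y_x=f_Y(x,L,U_Y)$. The pair $(L,U_Y)$ is independent of $S$, so $Y_x$ has the same distribution in the sample as in the population. The pair is also independent of $X$ given $Z$ and $S$, so adjusting for $Z$ within the sample recovers that distribution. We will show that this reasoning applies whenever the following criterion holds.

**Definition 1** (Type 1 Criterion (Correa and Bareinboim 2017))**.** The set $\mathbf Z$ meets the type 1 criterion for $(\mathbf X,\mathbf Y)$ if:

(a) A node outside $\mathbf X$ on a proper causal path from $\mathbf X$ to $\mathbf Y$ never has a descendant in $\mathbf Z$ in $G_{\overline{\mathbf X}}$.

(b) No proper non-causal path from $\mathbf X$ to $\mathbf Y$ is open given $\mathbf Z\cup\{S\}$.

(c) In $G_{\overline{\mathbf X}}$, no path between $S$ and $\mathbf Y$ is open given $\mathbf X$.

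(d) In $G_{\underline{\mathbf X}}$, no path between $\mathbf X\cap An_G(S)$ and $\mathbf Y$ is open given $\emptyset$.

**Theorem 1** (Type 1 Formula (Correa and Bareinboim 2017))**.** *The identity*

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z,S{=}1)\,P(\mathbf z\mid S{=}1)\tag{1}$$

*holds in all models with diagram $G$ exactly when $\mathbf Z$ meets the type 1 criterion.*

The proof is in the Appendix. Its counterexamples have finite domains (not always binary) and strictly positive distributions, and they use every edge of $G$.

Two points of wording matter when $\mathbf X$ has several nodes. The original statement leaves "proper" implicit in (b), and it writes both $G_{\underline{\mathbf X}}$ and $G_{\underline X}$ in (d). Admitting improper paths, or cutting the edges out of only one treatment, makes the conditions stronger. Sufficiency under those readings therefore follows from Theorem 1, but necessity is false. In $S\leftarrow X_1\leftarrow X_2\to Y$ with $\mathbf Z=\emptyset$, Eq. (1) holds although both stronger conditions fail.

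It is convenient to merge (c) and (d). Correa, Tian, and Bareinboim (2018) already use a single separation condition in their place, and we use an ancestral form of that idea. Let $\mathbf A$ be the set of nodes, latent or not, that reach $\mathbf Y$ by a directed path containing no node of $\mathbf X$. Then $\mathbf Y\subseteq\mathbf A$, and $\mathbf A$ is disjoint from $\mathbf X\cup\{S\}$.

**Lemma 1** (No Common Cause)**.** *Conditions (c) and (d) together are equivalent to*

(e) $\mathbf A\cap An(S)=\emptyset$.

*Proof.* In $G_{\overline{\mathbf X}}$ the nodes of $\mathbf X$ have no parents. So a path violating (c) has no collider, avoids $\mathbf X$, and has the form $S\leftarrow\cdots\leftarrow W\to\cdots\to Y$, possibly with $W=Y$. In $G_{\underline{\mathbf X}}$ the nodes of $\mathbf X$ have no children. So a path violating (d) is proper and has the form $X\leftarrow\cdots\leftarrow W\to\cdots\to Y$ with $X\in An(S)$. In both cases $W\in\mathbf A\cap An(S)$.

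Conversely, suppose (e) fails. Let $q$ be a shortest directed path from $\mathbf A$ to $S$, starting at $W$, and let $r$ be a directed path from $W$ to $\mathbf Y$ inside $\mathbf A$. They share only $W$. If $q$ avoids $\mathbf X$, then $q$ and $r$ form a path violating (c). Otherwise, stop $q$ at its first node in $\mathbf X$ and join it to $r$ to violate (d). □

## Adjustment with External Data

When the population distribution of $\mathbf Z$ is available, it can supply the weights of the strata.

**Definition 2** (Type 2 Criterion (Correa and Bareinboim 2017))**.** The set $\mathbf Z$ meets the type 2 criterion for $(\mathbf X,\mathbf Y)$ if (a) holds and:

(b′) No proper non-causal path from $\mathbf X$ to $\mathbf Y$ is open given $\mathbf Z$.

(c′) No path between $S$ and $\mathbf Y$ is open given $\mathbf X\cup\mathbf Z$.

**Theorem 2** (Type 2 Formula (Correa and Bareinboim 2017))**.** *The identity*

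$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z,S{=}1)\,P(\mathbf z)\tag{2}$$

*holds in all models with diagram $G$ exactly when $\mathbf Z$ meets the type 2 criterion.*

*Proof.* (If) Replace the equation of $S$ by the constant 1. This isolates $S$ and changes no other variable. By (a) and (b′), the new diagram meets the type 1 criterion, so Theorem 1 gives $P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z)P(\mathbf z)$. In the original model, (c′) gives $P(\mathbf y\mid\mathbf x,\mathbf z)=P(\mathbf y\mid\mathbf x,\mathbf z,S{=}1)$. The converse is in the Appendix. □

A small example shows how necessity is proved for both theorems. Take $X\to D\leftarrow L\to Y$ and $D\to Z$, with $S\equiv1$. The open path becomes the walk $X\to D\to Z\leftarrow D\leftarrow L\to Y$, which visits $D$ twice. Let $X$ and $L$ be independent bits, each equal to 1 with probability $1/4$. Set $D=(X,L)$, $Z=X\oplus L$ and $Y=L$. Then $P(Y{=}1\mid do(X{=}1))=1/4$, while the stratum $Z=0$ alone contributes $1\cdot 5/8$ to either formula.

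## Conclusions

Both adjustment theorems of Correa and Bareinboim follow from d-separation and a few explicit models. The type 1 criterion makes the background inputs of $\mathbf Y_{\mathbf x}$ independent of selection, and independent of treatment within each sampled stratum. When either criterion fails, there is a model in which one stratum contributes more than the whole causal effect.

## Appendix

We begin with two lemmas for building counterexamples. Say that a formula *fails* if it is false in some finite, strictly positive model with diagram $G$ in which every node depends on all its parents. The first lemma lets us work with degenerate models, whose equations may be deterministic and may ignore parents. Write $w(\mathbf z)$ for the weight of a stratum, which is $P(\mathbf z\mid S{=}1)$ in (1) and $P(\mathbf z)$ in (2).

**Lemma 2** (Single Stratum)**.** *Suppose a finite model on $G$ has values $\mathbf x,\mathbf z$ and an event $E$ determined by $\mathbf Y$ such that*

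$$P(\mathbf x,\mathbf z,S{=}1)>0,\qquad P(E\mid\mathbf x,\mathbf z,S{=}1)=1,\qquad w(\mathbf z)>P(E\mid do(\mathbf x)).$$

*Then the formula with weights $w$ fails.*

*Proof.* Give every domain at least two values. Independently at each node, with probability $\varepsilon$, replace its equation by a uniformly random function of its parents. These choices become part of the node's private noise. For $\varepsilon>0$ the model is strictly positive and uses every edge.

All joint probabilities are polynomials in $\varepsilon$, and $P(\mathbf x,\mathbf z,S{=}1)>0$ at $\varepsilon=0$. Hence

$$P(E\mid\mathbf x,\mathbf z,S{=}1)\,w(\mathbf z)>P(E\mid do(\mathbf x))$$

persists for small $\varepsilon>0$. But the formula, summed over $\mathbf y\in E$, would express the right side as a sum of nonnegative terms, one of which is the left side. □

**Lemma 3** (One Bit per Visit)**.** *Let $V_0,\dots,V_n$ be a walk from $\mathbf X\cup\{S\}$ to $\mathbf Y$ with at least one backward edge $V_i\leftarrow V_{i+1}$. Suppose an interior position is a collider exactly when its node is in $\mathbf X\cup\mathbf Z\cup\{S\}$. Then (2) fails. If $V_0\in\mathbf X$, then (1) also fails.*

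*Proof.* Attach a bit $b_i$ to each position $i$. Call the position a *source* if no adjacent edge of the walk points into it. The bits at the $m$ sources are independent coins, each equal to 1 with probability $\delta$, where $\delta>0$ is so small that $(1-\delta)^m>\delta$. Every other bit is the sum modulo 2 of the one or two neighboring bits that point into it.

Consecutive sources are separated by exactly one collider, whose bit is the sum of their coins. Also, $b_0$ equals the first coin and $b_n$ equals the last. So the pattern

$$b_0=1,\qquad b_i=0\ \text{ at every collider}\tag{3}$$

occurs exactly when all the coins are 1.

Let the value of each node $V\ne S$ be the tuple $(b_i:V_i=V)$, or a constant if the walk misses $V$. Let $S=1$ exactly when the bits at its own positions, if any, agree with (3). Each node is computed from its parents and private coins, and $S$ has no children, so this is a model on $G$.

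The positions occupied by $\mathbf X\cup\mathbf Z\cup\{S\}$ are precisely those named in (3). Let $\mathbf x,\mathbf z$ be the values that (3) prescribes, and let $E=\{b_n=1\}$.

- The event $\{\mathbf x,\mathbf z,S{=}1\}$ says that all coins are 1. It has positive probability and implies $E$.
- If all coins are 0, then $\mathbf Z=\mathbf z$, and also $S=1$ when $V_0\in\mathbf X$. Hence $P(\mathbf z)\ge(1-\delta)^m$, and also $P(\mathbf z\mid S{=}1)\ge(1-\delta)^m$ when $V_0\in\mathbf X$.
- Because of the backward edge, the last source is not position 0. From that source onward the walk has no collider, so it avoids $\mathbf X$. Under $do(\mathbf x)$ the bit $b_n$ therefore still equals the last coin, and $P(E\mid do(\mathbf x))=\delta$.

Lemma 2 now applies. □

The next lemma is all that sufficiency requires.

**Lemma 4** (Two Independences)**.** *Under (a), (b) and (e), every model with diagram $G$ satisfies $\mathbf Y_{\mathbf x}\perp\!\!\!\perp S$ and $\mathbf Y_{\mathbf x}\perp\!\!\!\perp\mathbf X\mid\mathbf Z,S$.*

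*Proof.* Draw all exogenous variables, and put

$$\mathbf M=\mathbf A\cap De(\mathbf X),\qquad \mathbf O=(\mathbf Y\cup Pa(\mathbf M))\setminus(\mathbf M\cup\mathbf X).$$

The set $\mathbf M$ consists of the nodes outside $\mathbf X$ on proper causal paths to $\mathbf Y$, and each of them has a directed path to $\mathbf Y$ inside $\mathbf M$. Since $\mathbf O\subseteq\mathbf A\setminus\mathbf M$, no node of $\mathbf O$ descends from $\mathbf X$. So $do(\mathbf x)$ leaves $\mathbf O$ unchanged, and solving the equations of $\mathbf M$ in causal order expresses $\mathbf Y_{\mathbf x}$ as a function of $\mathbf x$ and $\mathbf O$. It suffices to prove both independences for $\mathbf O$.

*Step 1: $\mathbf O\perp\!\!\!\perp S$.* Directed paths into $\mathbf O$ avoid $\mathbf X$, so $An(\mathbf O)\subseteq\mathbf A$. By (e), $\mathbf O$ and $S$ are functions of disjoint sets of exogenous variables.

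*Step 2: $\mathbf M$ has no descendant in $\mathbf O\cup\mathbf X\cup\mathbf Z\cup\{S\}$.* For $\mathbf O$ this holds because $\mathbf M\subseteq De(\mathbf X)$, and for $S$ it holds by (e). Suppose there is a directed path from $\mathbf M$ to $\mathbf X\cup\mathbf Z$, and take a shortest one. If it ends in $\mathbf Z$, it avoids $\mathbf X$ and violates (a). If it ends in $\mathbf X$, traverse it backward and then follow a directed path inside $\mathbf M$ to $\mathbf Y$. The result is a proper non-causal path with no collider and no node in $\mathbf Z\cup\{S\}$, which violates (b).

*Step 3: $\mathbf O\perp\!\!\!\perp\mathbf X\mid\mathbf Z,S$.* Suppose some path from $\mathbf X$ to $\mathbf O\setminus\mathbf Z$ is open given $\mathbf Z\cup\{S\}$. A shortest one, ending at $R$, is proper. Its nodes are ancestors of $\mathbf O\cup\mathbf X\cup\mathbf Z\cup\{S\}$, so it avoids $\mathbf M$ by Step 2. If $R\notin\mathbf Y$, extend it from $R$ to a child in $\mathbf M$, and then along a directed path inside $\mathbf M$ to $\mathbf Y$. In either case we have a proper path from $\mathbf X$ to $\mathbf Y$ that is open given $\mathbf Z\cup\{S\}$. It is non-causal because $R\notin De(\mathbf X)$, and this violates (b). Soundness of d-separation now gives the independence for $\mathbf O\setminus\mathbf Z$, and hence for $\mathbf O$. □

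*Proof of Theorem 1.* By Lemma 1, the criterion amounts to (a), (b) and (e).

(If) The two independences of Lemma 4 give, in turn,

$$\begin{aligned}
P(\mathbf Y_{\mathbf x}{=}\mathbf y)&=\sum_{\mathbf z}P(\mathbf Y_{\mathbf x}{=}\mathbf y\mid\mathbf z,S{=}1)\,P(\mathbf z\mid S{=}1)\\
&=\sum_{\mathbf z}P(\mathbf Y_{\mathbf x}{=}\mathbf y\mid\mathbf x,\mathbf z,S{=}1)\,P(\mathbf z\mid S{=}1).
\end{aligned}$$

Since $\mathbf Y_{\mathbf x}=\mathbf Y$ when $\mathbf X=\mathbf x$, this is (1).

(Only if) We give one model for each condition. The first two *copy* a bit $W$ along two directed paths that start at $W$. Each later node of the first path takes the value of its predecessor on that path. Each remaining node of the second path takes the value of its predecessor on the second path. All these nodes then equal $W$, however the paths overlap. Nodes not otherwise specified are constantly 0.

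**Case 1: (a) is violated.** Let $X\to W\to\cdots\to Y$ be the proper causal path involved, where possibly $W=Y$. Then $W$ has directed paths avoiding $\mathbf X$ to $Y$ and to a node of $\mathbf Z$. Let $X$ be a fair coin, and let $W=X\cdot N$ for a private fair coin $N$. Copy $W$ along both paths, and set $S\equiv1$.

Take $\mathbf x$ with $X=1$ and all other entries 0, take $\mathbf z=\mathbf 0$, and let $E=\{Y=0\}$. Both $\{\mathbf Z=\mathbf z\}$ and $E$ coincide with $\{W=0\}$, and $P(\mathbf x,\mathbf z,S{=}1)=1/4$. For either choice of weights,

$$w(\mathbf z)=\tfrac34>\tfrac12=P(E\mid do(\mathbf x)).$$

By Lemma 2, both (1) and (2) fail.

**Case 2: (e) is violated.** Let $W\in\mathbf A\cap An(S)$ be a fair coin. Copy it first along a path to some $Y\in\mathbf Y$ that avoids $\mathbf X$, and second along a path to $S$. The event $S=1$ forces $W=1$. It therefore determines values $\mathbf x,\mathbf z$ and implies $E=\{Y=1\}$. The intervention leaves the first path intact, so

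$$P(\mathbf z\mid S{=}1)=1>\tfrac12=P(E\mid do(\mathbf x)).$$

By Lemma 2, (1) fails.

**Case 3: (b) is violated.** Take a proper non-causal path from $\mathbf X$ to $\mathbf Y$ that is open given $\mathbf K=\mathbf Z\cup\{S\}$. At each collider $C\notin\mathbf K$, insert a detour

$$C\to\cdots\to K\leftarrow\cdots\leftarrow C$$

that follows a shortest directed path to $\mathbf K$ and returns the same way. In the resulting walk, an interior position is a collider exactly when its node is in $\mathbf K$.

Discard everything before the last visit to $\mathbf X$. If nothing is discarded, the walk keeps a backward edge of the original path. Otherwise, since that path was proper, the last visit lies on the return leg of a detour, and the walk now starts with a backward edge. By Lemma 3, (1) fails. □

*Proof of Theorem 2.* (Only if) A violation of (a) is covered by Case 1. If a path violates (b′) or (c′), insert detours as in Case 3, with $\mathbf K=\mathbf Z$ or $\mathbf K=\mathbf X\cup\mathbf Z$, respectively. The childless node $S$ cannot occupy an interior position, since it would be a collider outside $\mathbf K$. For (b′), discard everything before the last visit to $\mathbf X$, which leaves a backward edge as in Case 3. For (c′), the walk starts at $S$, so its first edge is backward. In both cases Lemma 3 shows that (2) fails. □
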